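# The cost of fast local convergence in degenerate nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Near a regular solution, Newton-type methods double the number of correct digits using a number of evaluations that does not depend on the problem. We prove that no method has this property on all real-analytic problems with a unique stationary point. The result covers every deterministic or randomized algorithm that learns about the problem from values and derivatives up to a fixed order, even with exact arithmetic and unlimited memory. With $K$ denoting the growth exponent at the minimizer, we show that (i) already in two variables, a doubling can require $\Omega(\log K/\log\log K)$ evaluations; (ii) a local second-order method that is given $K$ attains this bound whenever the Hessian has nullity one; (iii) in fixed dimension $n$, the worst-case cost is $(\log K)^{n-1+o(1)}$ for sums of known, well-separated even powers of unknown analytic coordinates; and (iv) the cost can be exponential in $n$ with $\log K=\mathcal O(n^2)$. The lower bounds are asymptotic. They hold almost surely for a random problem whose distribution is independent of the algorithm, and they extend to constrained optimization and infeasibility detection.

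**Keywords** Nonlinear optimization · Degeneracy · Order of convergence · Barrier-SQP methods · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 49M15 · 65H10 · 65K05 · 65Y20 · 90C30 · 90C60

## 1 Introduction

We study how fast an algorithm can converge on a problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c(x)\le 0 \tag{NP}$$

whose functions are real analytic but whose solution may be degenerate. Our starting point is the interior-point trust-funnel method of Curtis, Gould, Robinson and Toint [8]. Its convergence analysis uses a rank condition on the constraints and no second-order condition. The method admits inexact sequential quadratic optimization (SQP) steps in the hope of fast local convergence, and no merit function or filter restricts them. We ask what speed any choice of steps could guarantee under hypotheses of this kind.

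At regular solutions, interior-point methods can converge almost quadratically [10], and much work has gone into weakening regularity. Stabilized SQP methods dispense with constraint qualifications [9,24]. Other methods rely on quadratic growth [1], error bounds [15], or special singular structure [11], and fast convergence to infeasible stationary points has also been obtained [6].

For polynomial and analytic problems one can go further. Deflation restores quadratic convergence at isolated singular zeros, using derivatives whose order depends on the singularity [14,16,17]. Fractional power series along a solution path underlie the endgames of [13,19] and recent work on central paths [4,18]. In one variable, degeneracy costs nothing: Schröder's method, which is Newton's method applied to $f'/f''$, converges quadratically whatever the multiplicity [21]. It is natural to hope for such a method in several variables.

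We show that none exists. We measure speed by the *doubling cost*, the asymptotic number of evaluations spent per doubling of $\log(1/\|x_k-x_*\|)$. Suppose that derivatives up to a fixed order $r$ are available. For any integers $n,s\ge2$, we construct a random analytic function of $n$ variables, with a unique stationary point, on which every algorithm almost surely has doubling cost at least

$$\frac{T}{\log_2\big(128(r+1)T^2\big)},\qquad T=s^{\,n-1}. \tag{1.1}$$

The function is a known sum of even powers of unknown coordinates, with exponents depending on $n$, $s$ and $r$. The bound (1.1) is unbounded in $s$ when $n=2$ and exponential in $n$ when $s=2$. We also give two local algorithms that use knowledge of the exponents. They show that the bound is sharp up to a constant factor when $n=2$ and $r\ge2$, and nearly sharp for these functions in every fixed dimension.

The closest earlier results are the limits on the order of root-finding methods due to Brent, Winograd and Wolfe [5] and Woźniakowski [23], and the $\log\log(1/\epsilon)$ lower bound of Arjevani, Shamir and Shiff [2]. These concern regular solutions, where Newton's method already has order two. Sikorski and Trojan [20] restrict the asymptotic speed of root finding for $C^\infty$ functions by means of zeros of infinite multiplicity, which nonzero analytic functions do not have. See [12] for recent asymptotic lower bounds in optimization. We know of no earlier result that excludes a problem-independent order of convergence for analytic data.

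Three ingredients of our proof are borrowed. Perturbation by a polynomial that vanishes at earlier iterates is classical [5]. So is the treatment of adaptive observations of a Gaussian element [22]. Functions that disclose one coordinate at a time are familiar from high-dimensional lower bounds [7]. The new feature here is that a coordinate, once disclosed, becomes hidden again when the algorithm moves on. The costs of successive coordinates therefore multiply.

Section 2 explains this mechanism in two variables. In Sect. 3 we construct the random problems and establish the one probabilistic estimate that we need, and in Sect. 4 we derive the lower bound. Section 5 contains the algorithms and the consequences for (NP). We discuss limitations in Sect. 6.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, the $j$th coordinate vector is $e_j$, and $\mathbb B:=\{x\in\mathbb R^n:\|x\|\le\frac12\}$. The *jet* of a function at a point is the list of its partial derivatives of orders $0,\dots,r$ there. The integer $r\ge1$ is fixed, and $\nu:=r+1$.

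For a real power series $g=\sum_\alpha g_\alpha x^\alpha$ we put $\|g\|_1:=\sum_\alpha|g_\alpha|$, so that $\|gh\|_1\le\|g\|_1\|h\|_1$. The *growth exponent* of a local minimizer $x_*$ is the least $K$ such that $f(x)-f(x_*)\ge\kappa\|x-x_*\|^K$ near $x_*$ for some $\kappa>0$.

Given points $x_i\in\mathbb B$ and a finite index set $\mathcal I$, we define

$$D_{\mathcal I}(x):=\sum_{i\in\mathcal I}\log\frac1{\|x-x_i\|},\qquad \Pi_{\mathcal I}(x):=\prod_{i\in\mathcal I}\|x-x_i\|^{2\nu}=e^{-2\nu D_{\mathcal I}(x)}.$$

Each term of $D_{\mathcal I}$ is nonnegative on $\mathbb B$. The polynomial $\Pi_{\mathcal I}$ has zero jet at every $x_i$ with $i\in\mathcal I$, and expanding its factors gives

$$\|\Pi_{\mathcal I}\|_1\le\|\Pi_{\mathcal I}(2\,\cdot)\|_1\le(7n)^{\nu|\mathcal I|}. \tag{1.2}$$

### 1.2 Algorithms and their cost

**Definition 1.1** (*Algorithm*) An algorithm generates points $x_1,x_2,\dots$ in the domain of the problem. Each $x_k$ is a Borel function of a random seed, independent of the problem, and of the jets of the problem functions at $x_1,\dots,x_{k-1}$. Obtaining the jets at one point is one *evaluation*.

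All other computation is free. The definition includes SQP, interior-point, tensor and quasi-Newton methods with any step acceptance rule. It also includes matrix-free methods, which see only part of each jet. If a method reports points that it does not evaluate, we may evaluate them as well. For one reported point per evaluation, this at most doubles the count.

**Definition 1.2** (*Doubling cost*) Let $N(\epsilon)$ be the first $k$ with $\|x_k-x_*\|\le\epsilon$, or $\infty$ if there is none. The doubling cost is at least (respectively, at most) $\Gamma$ if the lower (respectively, upper) limit of

$$N(\epsilon)/\log_2\log(1/\epsilon)$$

as $\epsilon\to0$ is at least (respectively, at most) $\Gamma$.

Convergence with R-order $\theta>1$ per evaluation gives doubling cost at most $1/\log_2\theta$. Thus Newton's method at a nondegenerate minimizer has doubling cost at most one.

## 2 A preliminary example in two variables

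This section is motivation, and no proof depends on it. Consider $f=u_1^2+u_2^K$, where $K$ is large and even and $(u_1,u_2)$ are unknown analytic coordinates. The minimizer lies on the floor $u_1=0$ of a curved valley. At distance $\delta$ from the minimizer, the term $u_2^K$ has size at most about $\delta^K$. It can be distinguished from $u_1^2$ only where $|u_1|$ is as small as $\delta^{cK}$ for some $c>0$.

Suppose that the algorithm has just moved along the valley. Its last $p$ evaluations predict the floor at the new location to accuracy $\delta^{\mathcal O(p)}$. Each further evaluation multiplies this exponent by at most a constant, so about $\log K$ evaluations are needed to return to the floor. Once there, $p$ evaluations support a step of order about $p$. The cost per doubling is thus about $(p+\log K)/\log p$, whose minimum is of order $\log K/\log\log K$.

If we add a third variable with a much higher power, this whole process must be repeated several times for every move in that variable. This suggests that costs multiply.

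A proof must overcome three obstacles. In exact arithmetic, a small term is not automatically hidden. An algorithm may cluster its points to simulate higher derivatives. Finally, one analytic function must remain difficult at every scale. We handle the first two with a random positive factor that can absorb the small term on a whole cluster, and the third with a summable bound on failure probabilities.

## 3 A random family of degenerate problems

### 3.1 The family

Fix integers $n,s\ge2$ and define

$$T_j:=s^{j-1},\qquad p_j:=16\nu T_j,\qquad \Lambda_j:=(7T_jp_j)^s=(112\nu T_j^2)^s. \tag{3.1}$$

We make the following assumption in Sects. 3 and 4.

**Assumption 3.1** The exponents $a_1,\dots,a_n$ are positive even integers with $a_{j+1}\ge\Lambda_j^2a_j$ for $1\le j<n$. We write $K:=a_n$.

Let $\xi_{j,\alpha}$, for $0\le j\le n$ and $\alpha\in\mathbb N^n$, be independent standard normal variables. For $\sigma>0$, set

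$$w(x):=\sigma\sum_\alpha\xi_{0,\alpha}x^\alpha,\qquad u_j(x):=e_j^Tx+\sigma\sum_\alpha2^{-|\alpha|}\xi_{j,\alpha}x^\alpha\quad(1\le j\le n),$$

and

$$F:=\sum_{j=1}^nu_j^{a_j},\qquad f:=e^wF. \tag{3.2}$$

Almost surely these series converge on $(-1,1)^n$, so $f$ is analytic near $\mathbb B$, which we take as its domain. Let $\mathcal G$ be the event that

$$\sigma\sum_\alpha(1+|\alpha|)2^{-|\alpha|}|\xi_{j,\alpha}|\le\frac1{8n}\qquad\text{for }0\le j\le n.$$

The sums have finite expectation, so we may fix $\sigma$ small enough that $\mathbb P(\mathcal G)\ge\frac12$.

**Lemma 3.1** *On $\mathcal G$, the following hold.*

(i) *Each $u_j$ is $2$-Lipschitz on $\mathbb B$ and satisfies $\|u_j\|_1\le2$.*

(ii) *The map $u=(u_1,\dots,u_n)$ has exactly one zero $x_*$ in $\mathbb B$, and $\|x_*\|\le\frac18$.*

(iii) *On $\mathbb B$ we have $\|\nabla f\|\ge f\ge\frac12\sum_ju_j^K$. The point $x_*$ is the only stationary point of $f$ and is a minimizer with growth exponent $K$.*

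(iv) *We have $f=\sum_j\Phi_j^{a_j}$ for an analytic map $\Phi$ such that $\Phi(x_*)=0$ and all leading principal minors of $\Phi'(x_*)$ are nonzero.*

*Proof* The definition of $\mathcal G$ gives (i) and, on $\mathbb B$, the bounds

$$\|x-u(x)\|\le\tfrac18,\qquad\|I-u'(x)\|\le\tfrac18,\qquad|w(x)|\le\tfrac18,\qquad\|\nabla w(x)\|\le\tfrac14.$$

Hence $x\mapsto x-u(x)$ is a contraction of $\mathbb B$ into the ball of radius $\frac18$, which proves (ii).

Since $\|u\|\le\frac58$, we have $f\ge\frac12\sum_ju_j^K$. The vector $d:=(u')^{-1}(u_1/a_1,\dots,u_n/a_n)^T$ satisfies $\|d\|\le\frac12$ and $\nabla F^Td=F$. Therefore

$$\nabla f^Td=f\,(1+\nabla w^Td)\ge\tfrac12f,$$

and $\|\nabla f\|\ge f$. The growth exponent is at most $K$ because $\|u(x)\|\ge\frac78\|x-x_*\|$. The curve $u_1=\dots=u_{n-1}=0$ shows that it equals $K$. For (iv), take $\Phi_j:=e^{w/a_j}u_j$. □

### 3.2 Adaptive observations of a Gaussian series

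Let $\xi$ be a sequence of independent standard normal variables. Every partial derivative of one of the random series above, at a point of $\mathbb B$, has the form $\langle\ell,\xi\rangle$ with $\ell\in\ell^2$. Consider $L$ successive observations of this type. The vector $\ell_t$ and a real number $m_t$ are Borel functions of the earlier outcomes $y_1,\dots,y_{t-1}$.

Let $\mathbb P_0$ be the law of $y=(y_1,\dots,y_L)$ when $y_t=\langle\ell_t,\xi\rangle$. Let $\mathbb P_1$ be its law when $y_t=\langle\ell_t,\xi\rangle+m_t$.

**Lemma 3.2** *The following hold.*

(i) *In the first experiment, let a further functional $\ell$ of the same type be chosen as a Borel function of $y$. Given $y$, the variable $\langle\ell,\xi\rangle$ is normal. Its standard deviation is at least $|\langle\ell,\eta\rangle|/\|\eta\|$ for every nonzero $\eta\in\ell^2$ orthogonal to $\ell_1,\dots,\ell_L$.*

(ii) *Let $\mathcal Y$ be a Borel set. Suppose that for each $y\in\mathcal Y$ some $\eta\in\ell^2$ with $\|\eta\|\le\delta$ satisfies $\langle\ell_t,\eta\rangle=m_t$ for all $t$. Then $|\mathbb P_0(\mathcal Y)-\mathbb P_1(\mathcal Y)|\le\delta/2$.*

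*Proof* Given $y_1,\dots,y_{t-1}$, the pair $(\ell_t,m_t)$ is constant. Gaussian conditioning and induction therefore show that, given $y_1,\dots,y_t$, the sequence $\xi$ is Gaussian, with covariance equal to the orthogonal projector onto $\{\ell_1,\dots,\ell_t\}^\perp$. This proves (i).

For (ii), write $\ell_t=\sum_{i<t}\beta_{ti}\ell_i+\ell_t^\perp$, where $\ell_t^\perp$ is orthogonal to the earlier vectors and the coefficient vector has least norm. Under $\mathbb P_0$, the conditional law of $y_t$ is normal with mean $\sum_{i<t}\beta_{ti}y_i$ and variance $\|\ell_t^\perp\|^2$. Under $\mathbb P_1$, its mean is shifted by

$$\Delta_t:=m_t-\sum_{i<t}\beta_{ti}m_i.$$

Call $t$ *admissible* if the equations $\langle\ell_i,\eta\rangle=m_i$, $i\le t$, have a solution with $\|\eta\|\le\delta$. This property is determined by $y_1,\dots,y_{t-1}$. For such a solution, $\Delta_i=\langle\ell_i^\perp,\eta\rangle$ for all $i\le t$. Thus $\Delta_i=0$ whenever $\ell_i^\perp=0$, and Bessel's inequality gives

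$$\sum_{i\le t,\ \ell_i^\perp\ne0}\Delta_i^2/\|\ell_i^\perp\|^2\le\delta^2.$$

Let $\mathbb P_2$ use the conditional law of $\mathbb P_1$ at admissible indices and that of $\mathbb P_0$ at the others. Every index is admissible on $\mathcal Y$, so $\mathbb P_2(\mathcal Y)=\mathbb P_1(\mathcal Y)$. By the chain rule, the relative entropy of $\mathbb P_2$ with respect to $\mathbb P_0$ is at most $\delta^2/2$. Pinsker's inequality completes the proof. □

### 3.3 Hiding one coordinate

We now describe an event that an algorithm is very unlikely to bring about. Informally, it finds a very small value of $u_j$, although $u_{j-1}$ conceals $u_j$ at all nearby points evaluated earlier.

**Definition 3.3** (*Exceptional tuple*) Let $k$ and $A$ be positive integers, let $1\le j\le n$, and let $k\in\mathcal C\subseteq\{1,\dots,k\}$ with $|\mathcal C|\le T_j$. Put $\mathcal I:=\{1,\dots,k\}\setminus\mathcal C$. The tuple $(k,j,\mathcal C,A)$ is exceptional for $x_1,\dots,x_k$ if

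$$D_{\mathcal I}(x_i)\le4T_jA\qquad\text{for }i\in\mathcal C, \tag{3.3a}$$

$$|u_j(x_i)|\le e^{-A}\quad\text{and}\quad|u_{j-1}(x_i)|\ge e^{-2\Lambda_{j-1}A}\qquad\text{for }i\in\mathcal C\setminus\{k\}, \tag{3.3b}$$

$$|u_j(x_k)|\le e^{-p_jA}. \tag{3.3c}$$

For $j=1$ we have $\mathcal C=\{k\}$, and (3.3b) is vacuous.

Let $F_j:=F-u_j^{a_j}$. The next lemma shows that deleting the term $u_j^{a_j}$ at the earlier points of $\mathcal C$ has the same effect as a very small change in $w$. It requires no separation between those points.

**Lemma 3.4** *There is a constant $\kappa_1$, depending only on $n$, $r$, $s$ and the exponents, with the following property. If $\|u_l\|_1\le2$ for all $l$ and (3.3a)–(3.3b) hold, then there is a real power series $g$ such that*

(i) *$g$ has zero jet at $x_i$ for $i\in\mathcal I$;*

(ii) *$g$ and $u_j^{a_j}/F_j$ have the same jet at $x_i$ for $i\in\mathcal C\setminus\{k\}$; and*

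(iii) *$\|g\|_1\le\exp(\kappa_1k-2A)$.*

*Proof* Let $\mathcal C':=\mathcal C\setminus\{k\}$. If $\mathcal C'$ is empty, take $g=0$. Otherwise $j\ge2$, and we put $d:=\nu|\mathcal C'|\le\nu T_j$. We interpolate the denominator and the numerator separately.

Let $Q:=F_j\Pi_{\mathcal I}$ and $b:=n2^K(7n)^{\nu k}$. By (1.2), both $\|Q\|_1$ and $\|\Pi_{\mathcal I}\|_1$ are at most $b$. Since $F_j\ge u_{j-1}^{a_{j-1}}$, conditions (3.3a)–(3.3b) give

$$Q(x_i)\ge q:=\exp\big(-(2a_{j-1}\Lambda_{j-1}+8\nu T_j)A\big)\qquad\text{for }i\in\mathcal C'.$$

The univariate polynomial

$$S(t):=\frac1t\Big(1-\prod_{i\in\mathcal C'}\big(1-t/Q(x_i)\big)^\nu\Big)$$

has degree $d-1$ and satisfies $\|S\|_1\le(2/q)^d$. Hence $\|\Pi_{\mathcal I}S(Q)\|_1\le(2b/q)^d$. Moreover, the function

$$\Pi_{\mathcal I}S(Q)-\frac1{F_j}=-\frac1{F_j}\prod_{i\in\mathcal C'}\big(1-Q/Q(x_i)\big)^\nu$$

has zero jet at each $x_i$ with $i\in\mathcal C'$.

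Next, let $R(t)$ be the remainder of $t^{a_j}$ on division by $\prod_{i\in\mathcal C'}(t-u_j(x_i))^\nu$. Then $R(u_j)$ and $u_j^{a_j}$ have the same jet at these points. With $\beta:=e^{-A}$, we can write $R(t)=\beta^{a_j}R_0(t/\beta)$. Here $R_0$ is the remainder of $t^{a_j}$ modulo a monic polynomial of degree $d$ whose roots lie in $[-1,1]$. The coefficients of $R_0$ are polynomials in these roots, so $\|R_0\|_1\le\kappa_0$ for a constant $\kappa_0$ depending only on $a_j$ and $\nu T_j$. It follows that

$$\|R(u_j)\|_1\le\kappa_02^d\beta^{a_j-d}.$$

The series $g:=R(u_j)\,\Pi_{\mathcal I}\,S(Q)$ satisfies (i) and (ii), and

$$\|g\|_1\le\kappa_0(4b)^{\nu T_j}\exp\Big(-\big[a_j-\nu T_j(1+8\nu T_j+2a_{j-1}\Lambda_{j-1})\big]A\Big).$$

The factor in front of the exponential is at most $e^{\kappa_1k}$ for a suitable $\kappa_1$. Since $t^s\ge st$ for $t\ge2$, (3.1) gives $\Lambda_{j-1}\ge112\nu T_j$. Together with Assumption 3.1, this yields

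$$\nu T_j(1+8\nu T_j+2a_{j-1}\Lambda_{j-1})\le3\nu T_ja_{j-1}\Lambda_{j-1}\le\tfrac12a_{j-1}\Lambda_{j-1}^2\le\tfrac12a_j.$$

The bracket is therefore at least $a_j/2\ge2$, which proves (iii). □

We can now prove the probabilistic estimate.

**Lemma 3.5** *There is a constant $M_0$ such that, for every algorithm applied to (3.2) and every fixed tuple $(k,j,\mathcal C,A)$ with $A\ge M_0k$,*

$$\mathbb P\big(\mathcal G\text{ holds and }(k,j,\mathcal C,A)\text{ is exceptional}\big)\le2e^{-A}.$$

*Proof* By conditioning on the seed, we may assume that the algorithm is deterministic. We compare its true run with a *modified run*. In the modified run, the $i$th evaluation returns the jet of $e^wF_j$ if $i\in\mathcal C$, and the jet of $f$ otherwise. In both runs, (3.3) refers to the same functions $u_l$. The Gaussian variables are not conditioned on $\mathcal G$.

*Step 1: the modified run.* Condition on $w$ and on all $u_l$ with $l\ne j$. The points $x_1,\dots,x_k$ then depend on $u_j$ only through its jets at the points indexed by $\mathcal I$. Define $\eta$ by

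$$\sigma\sum_\alpha2^{-|\alpha|}\eta_\alpha x^\alpha=\Pi_{\mathcal I}(x).$$

This vector is orthogonal to all the observed functionals, and $\|\eta\|\le\sigma^{-1}(7n)^{\nu k}$ by (1.2).

Whether (3.3a) holds is determined by the observations. When it does, Lemma 3.2(i) shows that $u_j(x_k)$ is conditionally normal with standard deviation at least

$$\sigma(7n)^{-\nu k}e^{-8\nu T_jA}.$$

The conditional probability of (3.3c) is then at most $\sigma^{-1}(7n)^{\nu k}e^{-8\nu T_jA}$. For large $M_0$, the tuple is thus exceptional in the modified run with probability at most $e^{-A}$.

*Step 2: comparison of the runs.* Now condition on $u_1,\dots,u_n$, and suppose that $\|u_l\|_1\le2$ for all $l$. Where $F_j>0$, define $h:=\log(1+u_j^{a_j}/F_j)$, so that

$$e^wF_j=e^{w-h}F.$$

We apply Lemma 3.2(ii) to the entries of the jets of $w$ at $x_1,\dots,x_{k-1}$. The shifts $m_t$ are the entries of the jet of $-h$ at $x_i$ if $i\in\mathcal C$ and $F_j(x_i)>0$. All other shifts are zero. In both experiments, the algorithm receives the jet of $e^wF$ calculated as if the outcomes were the jet of $w$.

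The unshifted experiment is the true run. The shifted experiment agrees with the modified run unless and until $F_j(x_i)=0$ for some $i\in\mathcal C\setminus\{k\}$. In that case (3.3b) fails in both.

Let $\mathcal Y$ be the set of outcomes for which the tuple is exceptional. For $y\in\mathcal Y$, take $g$ from Lemma 3.4. If $M_0$ is large, then $\|g\|_1\le\frac12$ and

$$\|\log(1+g)\|_1\le2\|g\|_1\le\sigma e^{-A}.$$

The coefficient vector $\eta$ of $-\sigma^{-1}\log(1+g)$ has norm at most $e^{-A}$. By Lemma 3.4(i)–(ii), it satisfies $\langle\ell_t,\eta\rangle=m_t$ for all $t$. Hence the conditional probabilities that the tuple is exceptional in the two runs differ by at most $e^{-A}$.

Integrate over the event that $\|u_l\|_1\le2$ for all $l$, which contains $\mathcal G$. Step 1 then gives the result. □

## 4 A lower bound for all algorithms

Fix an algorithm and an integer $M\ge\max\{M_0,T_n,10\}$. Let $\mathcal G_M$ be the event that $\mathcal G$ holds and that no tuple with $A\ge Mk$ is exceptional. By Lemma 3.5,

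$$\mathbb P(\mathcal G\setminus\mathcal G_M)\le\sum_{k\ge1}n2^k\sum_{A\ge Mk}2e^{-A}\le4n\sum_{k\ge1}(2e^{-M})^k, \tag{4.1}$$

which tends to zero as $M\to\infty$. The next three lemmas are deterministic and assume $\mathcal G_M$.

Write $D_\tau:=D_{\{1,\dots,\tau\}}$, with $D_0:=0$. Let $\mathrm P(j,L,\lambda)$ denote the following statement:

> Whenever $0\le\tau<k\le\tau+L$ and $A\ge Mk$ is an integer with $D_\tau(x_k)\le A$, we have $|u_j(x_k)|>e^{-\lambda A}$.

In words, $L$ further evaluations improve the exponent of accuracy in $u_j$ by at most the factor $\lambda$.

We use one observation repeatedly. If $\tau<k$, $A\ge Mk$ and $D_\tau(x_k)\le A$, then

$$D_\tau(z)\le2A\qquad\text{for all }z\in\mathbb B\text{ with }\|z-x_k\|\le e^{-2A}. \tag{4.2}$$

Indeed, for $i\le\tau$ we have $\|x_k-x_i\|\ge e^{-A}$, and so $\|z-x_i\|\ge\frac12\|x_k-x_i\|$. Thus $D_\tau(z)\le A+k\log2\le2A$.

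The first lemma lengthens the period covered, at the price of a larger factor.

**Lemma 4.1** *The statement $\mathrm P(j,T_j,p_j)$ implies $\mathrm P(j,sT_j,\Lambda_j)$.*

*Proof* Put $\lambda_b:=p_j(7T_jp_j)^{b-1}$. Since $\lambda_s\le\Lambda_j$, it suffices to prove $\mathrm P(j,bT_j,\lambda_b)$ for $b=1,\dots,s$. The case $b=1$ is the hypothesis. Assume the cases $1,\dots,b$, and suppose that $(\tau,k,A)$ violates the case $b+1$. Then $k>\tau':=\tau+bT_j$ and

$$|u_j(x_k)|\le e^{-\lambda_{b+1}A}.$$

Let $1\le l\le b$ and $\tau+(l-1)T_j<i\le\tau+lT_j$. We claim that $\|x_i-x_k\|>e^{-3\lambda_lA}$. Otherwise (4.2) gives $D_\tau(x_i)\le2A$, and the case $l$ together with Lemma 3.1(i) gives

$$e^{-2\lambda_lA}<|u_j(x_i)|\le e^{-\lambda_{b+1}A}+2e^{-3\lambda_lA}\le3e^{-3\lambda_lA},$$

which is impossible. Summing over $i$, we obtain

$$D_{\tau'}(x_k)\le A+3T_j(\lambda_1+\dots+\lambda_b)A\le7T_j\lambda_bA=:A'.$$

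Since $k\le\tau'+T_j$, the hypothesis yields $|u_j(x_k)|>e^{-p_jA'}=e^{-\lambda_{b+1}A}$, a contradiction. □

The second lemma keeps the longer period and recovers a small factor by passing to the next coordinate.

**Lemma 4.2** *The statement $\mathrm P(j,T_j,p_j)$ holds for $j=1,\dots,n$.*

*Proof* A violation for $j=1$ would make $(k,1,\{k\},A)$ exceptional. Let $j\ge2$ and assume the statement for $j-1$. Lemma 4.1 then gives $\mathrm P(j-1,T_j,\Lambda_{j-1})$. Suppose that $(\tau,k,A)$ violates $\mathrm P(j,T_j,p_j)$, so that (3.3c) holds.

There are fewer than $T_j$ indices $i$ with $\tau<i<k$. Hence one of the radii $\rho=2^{-l}e^{-2A}$, $0\le l<T_j$, is such that none of their distances $\|x_i-x_k\|$ lies in $(\rho,2\rho]$. Fix this $\rho$ and let

$$\mathcal C:=\{i:\tau<i\le k,\ \|x_i-x_k\|\le\rho\},\qquad\mathcal I:=\{1,\dots,k\}\setminus\mathcal C.$$

Take $i\in\mathcal C$. By (4.2), $D_\tau(x_i)\le2A$. Every point with index in $\mathcal I$ and larger than $\tau$ is at distance at least $\rho$ from $x_i$. Also, $\log(1/\rho)\le2A+T_j\le3A$. Therefore

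$$D_{\mathcal I}(x_i)\le2A+3(T_j-1)A\le4T_jA,$$

which is (3.3a). Lemma 3.1(i) gives

$$|u_j(x_i)|\le e^{-p_jA}+2e^{-2A}\le e^{-A}.$$

Finally, $\mathrm P(j-1,T_j,\Lambda_{j-1})$ applied to $(\tau,i,2A)$ gives $|u_{j-1}(x_i)|>e^{-2\Lambda_{j-1}A}$. Thus (3.3b) holds, and $(k,j,\mathcal C,A)$ is exceptional, contrary to $\mathcal G_M$. □

We next pass from one period to the whole sequence. Define

$$T:=s^{n-1},\qquad\theta:=(128\nu T^2)^{1/T}. \tag{4.3}$$

**Lemma 4.3** *There is a constant $B$ such that $|u_n(x_k)|>\exp(-B\theta^k)$ for all $k\ge1$.*

*Proof* We have $\theta^T=8p_nT$. In particular $\theta\ge e^{1/T}$, so $\theta/(\theta-1)\le1+T\le2T$. Choose $B\ge\max\{2,1/(\theta-1)\}$ so large that

$$A_k:=\lfloor B\theta^k/p_n\rfloor\ge\max\{Mk,\ B\theta^k/(2p_n)\}\qquad\text{for all }k\ge1.$$

Suppose that the conclusion first fails at index $k$, and let $\tau:=\max\{0,k-T\}$. For $i\le\tau$ we have

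$$|u_n(x_i)|>e^{-B\theta^i}\qquad\text{and}\qquad|u_n(x_k)|\le\tfrac12e^{-B\theta^i}.$$

Hence $\|x_i-x_k\|\ge\frac14e^{-B\theta^i}\ge e^{-2B\theta^i}$, and

$$D_\tau(x_k)\le2B\sum_{i=1}^{\tau}\theta^i\le4TB\theta^{k-T}=\frac{B\theta^k}{2p_n}\le A_k.$$

Lemma 4.2 now gives $|u_n(x_k)|>e^{-p_nA_k}\ge e^{-B\theta^k}$, a contradiction. □

Our main result follows.

**Theorem 4.4** *Let $n,s\ge2$ and $r\ge1$, and let Assumption 3.1 hold. Draw $f$ from (3.2) conditioned on $\mathcal G$, and define $T$ and $\theta$ by (4.3). For every algorithm, there is almost surely a finite constant $C$ such that*

$$\min\big\{\|x_k-x_*\|,\ f(x_k)-f(x_*),\ \|\nabla f(x_k)\|\big\}\ge\exp(-C\theta^k)\qquad\text{for all }k\ge1. \tag{4.4}$$

*In particular, the doubling cost is almost surely at least $T/\log_2(128\nu T^2)$.*

*Proof* By (4.1), almost every outcome in $\mathcal G$ lies in some $\mathcal G_M$. Lemma 3.1 gives

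$$\|x_k-x_*\|\ge\tfrac12|u_n(x_k)|,\qquad\|\nabla f(x_k)\|\ge f(x_k)\ge\tfrac12u_n(x_k)^K.$$

Since $f(x_*)=0$, (4.4) follows from Lemma 4.3. It implies that $N(\epsilon)\log_2\theta\ge\log_2\log(1/\epsilon)-\log_2C$. □

**Remark 4.5** By Fubini's theorem, for every randomized algorithm there is a fixed function on which (4.4) holds for almost every seed. Also, (4.4) holds almost surely for all members of any countable family of algorithms at once. It therefore remains true if the algorithm is given a finite string of advice depending on $f$, such as a rational starting point close to $x_*$. In this sense the theorem covers local methods.

The bounded domain is inessential for the bound on distances. Composing $f$ with $x\mapsto x/(2\sqrt{1+\|x\|^2})$ gives an analytic function on $\mathbb R^n$ with a unique stationary point and the same lower bound on the doubling cost.

We record the most informative choices of the parameters.

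**Corollary 4.6** *Fix $r$. In each case below there is a random analytic function, with a unique stationary point, on which every algorithm almost surely has at least the stated doubling cost.*

(i) *For $n=2$ and every large even $K$, the cost is $\Omega(\log K/\log\log K)$. The minimizer has growth exponent $K$, and its Hessian has nullity one. Hence no algorithm has a common R-order greater than one per evaluation on all such problems.*

(ii) *For fixed $n\ge2$ and every large even growth exponent $K$, the cost is $\Omega\big((\log K)^{n-1}/(\log\log K)^n\big)$.*

(iii) *For every $n\ge2$, the cost is at least $2^{n-1}/(2n+5+\log_2\nu)$, with $\log K=\mathcal O(n^2)$.*

(iv) *For infinitely many dimensions $d$, the cost is $2^{\Omega(d^{1/3})}$ for functions that, near their minimizer, equal one fixed quartic polynomial in $d$ variables after an analytic change of coordinates.*

*Proof* For (i), take $(a_1,a_2)=(2,K)$ and $s=\lfloor\log(K/2)/(2\log(112\nu))\rfloor$.

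For (ii), take $a_1=2$, $a_{j+1}=\Lambda_j^2a_j$ for $j<n-1$, and $a_n=K$. Since $\sum_{j<n}\log\Lambda_j=\mathcal O(s\log s)$, Assumption 3.1 holds for some $s$ of order $\log K/\log\log K$.

For (iii), take $s=2$ and $a_1=2$, and let $a_{j+1}$ be the least power of two that is at least $\Lambda_j^2a_j$. Then $\log(a_{j+1}/a_j)=\mathcal O(j)$.

For (iv), let $a=2^{m+1}$ and consider the polynomial

$$Q_a(t_0,\dots,t_m):=t_m^2+\sum_{l=1}^m(t_l-t_{l-1}^2)^2.$$

Its Hessian at the origin with respect to $(t_1,\dots,t_m)$ is positive definite. By the analytic Morse lemma with parameters [3], it takes the form $\psi(t_0)+\|v\|^2$ in suitable local coordinates, where $\psi(t_0)$ is its local minimum over $t_1,\dots,t_m$.

The choice $t_l=t_{l-1}^2$ gives $\psi(t_0)\le t_0^a$. Conversely, $|t_m-t_0^{a/2}|=\mathcal O(\sum_l|t_l-t_{l-1}^2|)$ near the origin, so $t_0^a=\mathcal O(\psi(t_0))$. Thus $\psi$ is the $a$th power of an analytic coordinate.

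Now take $f$ from (iii). By Lemma 3.1(iv), the function $f(x)+\|v\|^2$, with $v$ of suitable dimension, is locally equivalent to the sum of the polynomials $Q_{a_j}$ in disjoint variables. The total dimension is $d=\sum_j\log_2a_j=\mathcal O(n^3)$. Each evaluation of this function is simulated by one evaluation of $f$, so (iii) applies. □

## 5 Sharpness and consequences for the nonlinear optimization problem

The two algorithms in this section are local, and they are given the relevant exponents. They may be started from rational data, so by Remark 4.5 the lower bounds apply to them. In error estimates, the constants implied by $\mathcal O(\cdot)$ may depend on the problem. The bounds on the doubling cost depend only on the exponents.

### 5.1 An optimal method for nullity one

Let $G$ be a square analytic system with an isolated zero $z_*$ at which $G'(z_*)$ has nullity one. Examples are $G=\nabla f$ and the equations formed by the gradient of the Lagrangian and the active constraints of (NP).

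After permuting equations and variables, write $z=(v,t)$ and $G=(G_1,G_2)$, where $t$ and $G_2$ are scalar and $\partial_vG_1(z_*)$ is nonsingular. Let $v(t)$ solve $G_1(v,t)=0$. Then

$$G_2(v(t),t)=(t-t_*)^\mu U(t),\qquad U(t_*)\ne0,$$

where $\mu\ge2$ is the multiplicity of the zero. Algorithm 1 combines this classical reduction with inverse interpolation [21]. Its nodes are placed so close together that the long approach to the curve $v(t)$ is paid for only once.

**Algorithm 1** One cycle for a zero of nullity one

1. **Input:** $z=(v,t)$, a bound $\delta\ge\|z-z_*\|$, and $\mu$. Set $p\leftarrow2+\lceil\sqrt{\log_2\mu}\,\rceil$.
2. Set $t_i\leftarrow t+2\delta+i\delta^\mu$ for $0\le i<p$.
3. Starting from $v$, apply $\lceil\log_2\mu\rceil$ Newton steps to $G_1(\cdot,t_0)=0$ to obtain $\hat v$.
4. For each $i$, starting from $\hat v$, apply $\lceil\log_2(2p)\rceil$ Newton steps to $G_1(\cdot,t_i)=0$ to obtain $v_i$. Set $z_i\leftarrow(v_i,t_i)$ and $\psi_i\leftarrow|G_2(z_i)|^{1/\mu}$.
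5. Let $z^+$ be the value at $0$ of the polynomial of degree less than $p$ that takes the value $z_i$ at $\psi_i$.
6. **Return** $z^+$ and $\delta^+\leftarrow\delta^{p-1}$.

**Lemma 5.1** *If $\delta$ is sufficiently small, then Algorithm 1 is well defined and $\|z^+-z_*\|\le\delta^+$. For $\mu\ge3$, repeating it gives doubling cost at most $\kappa\log\mu/\log\log\mu$, where $\kappa$ is an absolute constant and each evaluation returns $G$ and $G'$.*

*Proof* The function $\psi(t):=(t-t_*)|U(t)|^{1/\mu}$ is analytic and has a simple zero at $t_*$. Hence $(v(t),t)=Z(\psi(t))$ for an analytic curve $Z$ with $Z(0)=z_*$. For small $\delta$, the nodes satisfy $\delta\le t_i-t_*\le4\delta$.

Quadratic convergence of Newton's method gives $\hat v=v(t_0)+\mathcal O(\delta^\mu)$. Thus $\hat v=v(t_i)+\mathcal O(\delta^\mu)$ for every $i$, and $v_i=v(t_i)+\mathcal O(\delta^{2p\mu})$. Since $|G_2(v(t_i),t_i)|$ has exact order $\delta^\mu$, we obtain

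$$\psi_i=\psi(t_i)+\mathcal O(\delta^{(2p-1)\mu}),\qquad z_i=Z(\psi_i)+\mathcal O(\delta^{(2p-1)\mu}).$$

The numbers $\psi_i$ are $\mathcal O(\delta)$ and are separated by at least a fixed multiple of $\delta^\mu$. Their Lagrange weights at $0$ are therefore $\mathcal O(\delta^{-(p-1)\mu})$. Consequently,

$$\|z^+-z_*\|=\mathcal O(\delta^p)+\mathcal O(\delta^{p\mu}),$$

which is at most $\delta^{p-1}$ for small $\delta$.

A cycle uses $\lceil\log_2\mu\rceil+p(1+\lceil\log_2(2p)\rceil)$ evaluations, all within $\mathcal O(\delta)$ of $z_*$. This number is at most an absolute multiple of $\log\mu$. The cycle achieves $\log_2(p-1)\ge\frac12\log_2\log_2\mu$ doublings. □

### 5.2 A nested method for sums of even powers

Let $a=(a_1,\dots,a_n)$ consist of positive even integers with $a_{j+1}\ge2a_j$. Let $\mathcal P(a)$ be the class of functions that have the form in Lemma 3.1(iv) near a point $x_*$.

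For $f\in\mathcal P(a)$ and $x$ near $x_*$, let $z_j(x)$ be the nearby point that satisfies $\Phi_1=\dots=\Phi_j=0$ and has the same last $n-j$ coordinates as $x$. The condition on the minors makes $z_j$ well defined and analytic. In particular, $z_0(x)=x$ and $z_n(x)=x_*$.

Algorithm 2 approximates $z_j(x)$ by nested secant steps and uses only function values. The input $\delta$ estimates the distance to this point, and $\omega$ estimates the value of $f$ there.

**Algorithm 2** $\operatorname{Refine}_j(x,\delta,\omega)$

1. If $j=0$, **return** $x$.
2. Set $\rho_{\min}\leftarrow\omega^{1/(a_j+1)}$ and $\rho\leftarrow\max\{\delta^{1/2},\rho_{\min}\}$.
3. For both signs, set $x^\pm\leftarrow\operatorname{Refine}_{j-1}(x\pm\rho e_j,\rho,\rho^{a_j})$ and $\phi^\pm\leftarrow f(x^\pm)^{1/a_j}$.
4. Set $x\leftarrow(\phi^-x^++\phi^+x^-)/(\phi^++\phi^-)$.
5. If $\rho>\rho_{\min}$, set $\rho\leftarrow\max\{\rho^{3/2},\rho_{\min}\}$ and go to Step 3.
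6. **Return** $\operatorname{Refine}_{j-1}(x,\rho_{\min}^2,\omega)$.

**Lemma 5.2** *Let $f\in\mathcal P(a)$ and $\|x-x_*\|\le\delta$, with $\delta>0$ sufficiently small. Then the nonterminating call $\operatorname{Refine}_n(x,\delta,0)$ has doubling cost at most*

$$4\prod_{j=1}^{n-1}\big(12\log_2(a_{j+1}/a_j)\big).$$

*Proof* Put $H_j:=\sum_{i\le j}\Phi_i^{a_i}$. We first prove the following claim by induction on $j$. Suppose that $z:=z_j(x)$ satisfies $\|x-z\|=\mathcal O(\delta)$ and $f(z)=\mathcal O(\omega)$, with $\delta,\omega>0$ small. Then the output $x'$ has the same last $n-j$ coordinates as $x$, and

$$\|x'-z\|=\mathcal O(\omega^{2/(a_j+1)}),\qquad H_j(x')=\mathcal O(\omega^{4/3}). \tag{5.1}$$

For $j=0$, both left-hand sides vanish.

Let $j\ge1$ and $\gamma(t):=z_{j-1}(z+te_j)$. Then $\gamma(0)=z$ and $\Phi_j(\gamma(t))=\beta t+\mathcal O(t^2)$, with $|\beta|$ bounded away from zero. Consider a pass through Steps 3–4 that begins with $\|x-z\|\le\rho/2$, as the first pass does. We have

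$$z_{j-1}(x\pm\rho e_j)=\gamma(t^\pm),\qquad \rho/2\le\pm t^\pm\le3\rho/2.$$

Since $\omega\le\rho^{a_j+1}$, the terms of $f$ with index larger than $j$ are $\mathcal O(\rho^{a_j+1})$ at every point within $\mathcal O(\rho)$ of $z$. Hence $f(\gamma(t^\pm))=\mathcal O(\rho^{a_j})$, and the induction hypothesis applies in Step 3. For $j\ge2$ we have $a_j\ge\max\{4,a_{j-1}+1\}$, so it gives

$$x^\pm=\gamma(t^\pm)+\mathcal O(\rho^2),\qquad H_{j-1}(x^\pm)=\mathcal O(\rho^{a_j+1}).$$

These estimates are trivial for $j=1$. They imply

$$\phi^\pm=|\beta t^\pm|\,(1+\mathcal O(\rho)),\qquad x^\pm=z+t^\pm\gamma'(0)+\mathcal O(\rho^2).$$

Because $|t^-|t^++|t^+|t^-=0$, Step 4 yields $x=z+\mathcal O(\rho^2)$, with the same constant in every pass. For small $\rho$ this error is at most $\frac12\rho^{3/2}$, so the next pass also begins as required.

After the last pass, both $x$ and $z_{j-1}(x)$ lie within $\mathcal O(\rho_{\min}^2)$ of $z$. At such points,

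$$\Phi_j^{a_j}=\mathcal O(\omega^{2a_j/(a_j+1)})=\mathcal O(\omega^{4/3}),$$

and the terms of $f$ with larger index are $\mathcal O(\omega)$. The induction hypothesis therefore applies in Step 6. Its output is still within $\mathcal O(\rho_{\min}^2)$ of $z$, and (5.1) follows.

It remains to count evaluations. Every call at a level $j<n$ satisfies

$$\frac{\log(1/\rho_{\min})}{\log(1/\delta^{1/2})}\le\frac{2a_{j+1}}{a_j},$$

so it makes at most $L_j:=2+\log_{3/2}(2a_{j+1}/a_j)$ passes. If $N_j$ is the largest number of evaluations in such a call, then $N_0=0$ and

$$N_j+1\le(2L_j+1)(N_{j-1}+1)\le12\log_2(a_{j+1}/a_j)\,(N_{j-1}+1).$$

The analysis of a single pass also applies when $j=n$ and $\omega=0$. Each such pass uses at most $2(N_{n-1}+1)$ evaluations, includes one within $\mathcal O(\rho)$ of $x_*$, and multiplies $\log(1/\rho)$ by $3/2$. Since $2/\log_2(3/2)<4$, the result follows. □

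Combining the lower and upper bounds gives the following theorem.

**Theorem 5.3** *Fix $r\ge2$, and allow local algorithms that are given finite advice as in Remark 4.5.*

(i) *For minimizers of analytic functions of at least two variables whose Hessian has nullity one and whose growth exponent is a large even number $K$, the optimal worst-case doubling cost is $\Theta(\log K/\log\log K)$.*

(ii) *For fixed $n\ge2$, the largest optimal worst-case doubling cost among the classes $\mathcal P(a)$ with $a_n=K$ is $(\log K)^{n-1+o(1)}$ as $K\to\infty$ through even integers.*

(iii) *For the exponents in the proof of Corollary 4.6(iii), the optimal worst-case doubling cost on $\mathcal P(a)$ lies between $2^{n-\mathcal O(\log n)}$ and $2^{\mathcal O(n\log n)}$.*

*Proof* The lower bounds follow from Corollary 4.6 and Lemma 3.1(iv). In (i), adding squares of further variables extends the lower bound to every dimension.

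For the upper bound in (i), apply Lemma 5.1 to $G=\nabla f$, choosing a nonsingular principal submatrix of the Hessian as $\partial_vG_1$. The function $f(v(t),t)-f(x_*)$ vanishes to order $K$ at $t_*$, and its derivative is $G_2(v(t),t)$. Hence $\mu=K-1$. The other upper bounds follow from Lemma 5.2. □

### 5.3 Constrained problems

The obstruction also occurs in each of three situations that a solver for (NP) may face: regular constraints, a failing constraint qualification, and infeasibility.

**Theorem 5.4** *Let $f$ and $\theta$ be as in Theorem 4.4, and consider the following problems, whose functions are evaluated at points with $x\in\mathbb B$.*

(i) *Minimize $t$ subject to $f(x)-t\le0$. The constraint gradient has norm at least one everywhere. The only KKT point is $(x_*,0)$, and it satisfies strict complementarity.*

(ii) *Minimize $\|x-e_1\|^2$ subject to $f(x)\le0$. The objective is strongly convex, and $x_*$ is the only feasible point.*

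(iii) *Minimize any fixed analytic function subject to $f(x)+1\le0$. The problem is infeasible, and $x_*$ is the only stationary point of the constraint violation.*

*For each problem and every algorithm, there is almost surely a constant $C$ such that $\|x_k-x_*\|\ge\exp(-C\theta^k)$ for all $k$. The same bound holds for the norm of the Lagrangian gradient in (i), whatever multiplier is used, for the constraint violation in (ii), and for the norm of the gradient of the violation in (iii).*

*Proof* The stated properties follow from Lemma 3.1. In each case, an evaluation of the problem functions is simulated by one evaluation of $f$, so (4.4) applies. In (i), the Lagrangian gradient with multiplier $y$ is $(y\nabla f(x),1-y)$, whose norm is at least $\frac12\min\{1,\|\nabla f(x)\|\}$. In (ii) the violation is $f(x)$, and in (iii) its gradient is $\nabla f(x)$. □

The problem in (i) satisfies the rank conditions in Assumptions 4.2 and 4.3 of [8]. Since $\theta\to1$ as $s\to\infty$, those conditions cannot support a problem-independent order of convergence greater than one, even for analytic data in three variables. This holds for the trust-funnel method and for every other method that uses a bounded number of evaluations per iteration.

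## 6 Conclusion and discussion

We have shown that degeneracy has an unavoidable cost in evaluations as soon as there are two variables. For Hessians of nullity one we have determined this cost up to a constant factor. For sums of well-separated even powers in unknown coordinates, we have shown that the costs of the individual directions essentially multiply.

The results are asymptotic, and our constants make the lower bounds informative only for large growth exponents. They concern access through derivatives of bounded order. They therefore do not restrict methods that read a formula for the problem or raise the order of differentiation with the multiplicity. The hard functions are not assumed convex.

Our results also do not exclude superlinear convergence with a problem-dependent order. For example, suppose that $x_*$ has growth exponent $K$ and $\|x-x_*\|\le\delta$. Interpolate $f$ on a uniform grid of $(2K+1)^n$ points in the cube of half-width $\delta$ about $x$. The error is $\mathcal O(\delta^{2K+1})$, so a minimizer of the interpolant over the cube lies within $\mathcal O(\delta^{2+1/K})$ of $x_*$. The doubling cost is thus at most $(2K+1)^n$. We leave open whether the much smaller cost $(\log K)^{n-1+o(1)}$ is attainable for every analytic minimizer with growth exponent $K$.
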